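# Sunflowers, entropy and the sample complexity of adaptive nonlinear approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many point evaluations are needed to approximate an arbitrary function in $L^2$ almost as well as its best approximation in a known, bounded, nonlinear model class. Algorithms may be randomised and adaptive, and only evaluations are counted. Two quantities govern the answer. One is the local entropy $\mathfrak h$. The other is the largest number $\mathfrak s$ of elements that differ from a common core on essentially disjoint sets.

For a fixed quasi-optimality constant $C$ and an additive tolerance $\varepsilon$, every algorithm needs at least of the order of $\max\{\mathfrak s,\mathfrak h/\log(2\mathfrak h)\}-O(1)$ evaluations. Conversely, a clipped least squares method attains the constant $O(C)$ and the tolerance $O(C\varepsilon)$ with $O\big(\mathfrak s^2(\mathfrak h+\log\log(\operatorname{diam}/\varepsilon))\big)$ evaluations. Each bound is attained by some class, up to a logarithm. The method works in $O(C^2\log(\operatorname{diam}/\varepsilon))$ rounds of independent sampling. For large $C$ and small $\varepsilon$, reducing this number by a constant factor can make the cost exponential.

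***Key words.*** least squares approximation · sample complexity · adaptive sampling · variation function · nonlinear model classes

***AMS subject classifications.*** 41A46 · 41A65 · 62J02 · 65Y20 · 68Q32

## 1 Introduction

Suppose that a function can be evaluated at points of our choice, and that we want an approximation whose error is comparable to that of the best element of a model class. For linear spaces, sampling from the inverse Christoffel function achieves this at a cost nearly proportional to the dimension (see [CM17] and the survey [KU26]). For nonlinear classes, the analogous density is the *variation function*. Its integral, combined with a measure of the size of the class, gives a sufficient sample size [CP19, EST22, ACD23].

Trunschke [Tru22] showed that this approach can be very expensive: tensor networks have the same variation function as their ambient space. He obtained better bounds on neighbourhoods of the best approximation that have positive reach, and he called for algorithms that confine themselves to a subclass with a small variation function. Resampling along a descent method is one step in this direction, under smoothness and Polyak–Łojasiewicz conditions [GNT24]. These results give sufficient conditions. They do not tell us for which classes such an algorithm exists.

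This paper answers that question for arbitrary bounded classes, up to polynomial factors and a doubly logarithmic term. It adds to [Tru22] in three ways.

- Theorem 3 identifies two obstructions that apply to every algorithm. One is the local entropy. The other is a *sunflower*, a family of elements that nearly coincide outside pairwise disjoint sets.
- Theorem 5 shows that there are no others, if we accept a constant factor in the error bound. It needs no smoothness, incoherence or initial guess, and no knowledge of the best approximation error. For polynomially parametrised classes it also holds with tolerance zero.
- Proposition 11 shows that the remaining polynomial gap cannot be closed in terms of these two quantities, and that the number of rounds has the optimal order.

The closest precedents that we know concern binary classification. Sunflowers are an $L^2$ analogue of the star number [HY15], and they are related to the extended teaching dimension [Heg95] and the splitting index [Das05]. For a finite class $H$ of classifiers, [PZ23] comes within a factor $O(\log|H|)$ of the optimal number of labels. Our setting differs because functions are unbounded and an evaluation returns a real number. The entropy lower bound is therefore not a counting argument, and a single sample can serve many scales of accuracy. To our knowledge, no two-sided result for general classes was available in this setting.

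**Setting.** Let $(Y,\rho)$ be a probability space and let $\|\cdot\|$ be the norm of $L^2=L^2(Y,\rho)$. The model class $\mathcal M\subseteq L^2$ is non-empty and bounded, and both $\mathcal M$ and $\rho$ are known. Inputs are defined everywhere, and guarantees must hold for every representative.

An *algorithm* chooses each point measurably from a random seed and the values seen so far, and it returns some $\hat u\in L^2$. It works in $t$ *rounds* if the points form $t$ batches, each depending only on the seed and the earlier batches. For $C\ge1$ and $\varepsilon\ge0$, let $n(\mathcal M;C,\varepsilon)$ be the least worst-case number of evaluations of an algorithm with

$$
\mathbb P\big[\|u-\hat u\|\le C\operatorname{dist}(u,\mathcal M)+\varepsilon\big]\ge\tfrac23\qquad\text{for all }u\in L^2 .
$$

**Structure.** Section 2 contains the lower bounds and compares sunflowers with the variation function. Section 3 constructs the algorithm and ends with examples. Section 4 discusses limitations. Two longer proofs are placed in the appendices.

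**Notation.** The letter $c$ denotes absolute constants, and $B(v,r)$ is a closed ball. The variation function of $A\subseteq L^2$ is the essential supremum

$$
\mathfrak K_A=\sup_{a\in A\setminus\{0\}}a^2/\|a\|^2 .
$$

If $A$ is a finite-dimensional linear space, then $\int\mathfrak K_A=\dim A$. For an integrable $k\ge0$ we write

$$
\|a\|_k^2=\int\min\{a^2,k\}\,\mathrm d\rho .
$$

This *clipped norm* is not homogeneous, but it satisfies the triangle inequality and $\|a\|_k\le\|a\|$.

**Definition 1 (Sunflower number).** Let $0<\theta<1$. Elements $v_1,\dots,v_s\in\mathcal M$ form a *$\theta$-sunflower* if there are a *core* $g\in L^2$ and disjoint measurable sets $S_1,\dots,S_s$ such that, for all $i$,

$$
R_i:=\|(v_i-g)1_{S_i}\|>0\qquad\text{and}\qquad\|(v_i-g)1_{Y\setminus S_i}\|\le\theta R_i .
$$

We denote by $\mathfrak s_\theta(\mathcal M,\varepsilon)$ the supremum of $s$ over all $\theta$-sunflowers with $\min_iR_i\ge\varepsilon$.

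The core need not belong to $\mathcal M$, and the sizes $R_i$ may be very different. Note that $\mathfrak s_\theta\ge1$.

**Definition 2 (Local entropy).** We denote by $\mathfrak h(\mathcal M,\varepsilon)$ the supremum of $1+\log|P|$ over all finite $P\subseteq\mathcal M$ whose mutual distances lie in $[r,4r]$ for some positive $r\ge\varepsilon$.

For $r\ge\varepsilon$ and an integer $L\ge1$, every $r$-separated set $P\subseteq\mathcal M$ satisfies

$$
\operatorname{diam}P\le2^{L+1}r\quad\Longrightarrow\quad|P|\le e^{L\,\mathfrak h(\mathcal M,\varepsilon)} .\tag{1}
$$

This follows by induction, since a maximal $2^{L-1}r$-separated subset splits $P$ into at most $e^{\mathfrak h}$ parts of diameter at most $2^Lr$.

## 2 Bounds for every algorithm

A large variation function shows that one particular analysis fails. A large sunflower number or a large entropy rules out every method.

**Theorem 3.** *Let $C\ge1$, $\varepsilon\ge0$, $\theta=1/(4C)$ and $n=n(\mathcal M;C,\varepsilon/4)$. Then*

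$$
\mathfrak s_\theta(\mathcal M,\varepsilon)\le\tfrac32(n+1)\qquad\text{and}\qquad\mathfrak h(\mathcal M,\varepsilon)\le c\,(n+1)\log\big(2C(n+1)\big).
$$

*Proof.* Take a $\theta$-sunflower with all $R_i\ge\varepsilon$ and put $f_i=g+(v_i-g)1_{S_i}$. Then $\operatorname{dist}(f_i,\mathcal M)\le\theta R_i$. On input $f_i$, the output therefore lies in $B_i=B(f_i,R_i/2)$ with probability at least $2/3$. These balls are disjoint, because $\|f_i-f_j\|^2=R_i^2+R_j^2$.

For a given seed, the runs on $g$ and on $f_i$ coincide unless the run on $g$ evaluates a point of $S_i$. Hence

$$
\tfrac23\le\mathbb P_g[\text{a point of }S_i\text{ is evaluated}]+\mathbb P_g[\hat u\in B_i].
$$

Summing over $i$ gives $\frac23s\le n+1$. The entropy bound is proved in Appendix A. ∎

The following rules relate the sunflower number to the quantities of [Tru22].

**Proposition 4 (Basic properties of $\mathfrak s$).** *Let $\theta\le1/4$ and $\varepsilon\ge0$.*

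1. *The sunflower number is monotone in $\mathcal M$ and subadditive under unions.*
2. *$\mathfrak s_\theta(\mathcal M,\varepsilon)\le1+8\sup_{v\in\mathcal M}\int\mathfrak K_{\{v\}-\mathcal M}$.*
3. *Suppose that every $v\in\mathcal M$ has a linear space $T_v$ of dimension at most $m$ with $\operatorname{dist}(v'-v,T_v)\le\|v'-v\|/10$ for all $v'\in\mathcal M$. Then $\mathfrak s_\theta(\mathcal M,\varepsilon)\le1+14m$ and $\mathfrak h(\mathcal M,\varepsilon)\le1+4m$.*

*Proof.* The first statement holds because a subfamily of a sunflower is a sunflower.

Order a sunflower so that $R_1$ is smallest. The functions $e_i=(v_i-g)1_{S_i}/R_i$ are orthonormal. For $i\ge2$, the difference $a_i=v_i-v_1$ satisfies

$$
\langle a_i,e_i\rangle\ge R_i-\theta R_1\ge\tfrac34R_i,\qquad\|a_i\|\le(\sqrt2+2\theta)R_i\le2R_i .\tag{2}
$$

Thus $\int_{S_i}a_i^2/\|a_i\|^2\ge9/64$. For every set $A$ it follows that

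$$
\#\{i\ge2:a_i\in A\}\le8\int\mathfrak K_A ,\tag{3}
$$

which proves the second statement.

Let $\Pi$ be the orthogonal projection onto $T_{v_1}$. By (2), $\|\Pi e_i\|\ge\frac38-\frac1{10}$ for $i\ge2$. Since $\sum_i\|\Pi e_i\|^2\le m$, we obtain $s\le1+14m$. Finally, let $P$ be as in Definition 2 and let $v\in P$. The projection of $P-v$ onto $T_v$ is $r/5$-separated and lies in a ball of radius $4r$. Comparing volumes gives $|P|\le41^m$. ∎

## 3 Adaptive sampling

We call $\mathcal M$ *polynomially parametrised*, with $q\ge1$ parameters and degree $\Delta\ge1$, if it is contained in a family $\{v_\vartheta:\vartheta\in\mathbb R^q\}$ for which every map $\vartheta\mapsto v_\vartheta(y)$ is a polynomial of degree at most $\Delta$. Subsets of tensor network classes are of this kind.

**Theorem 5.** *Let $0<\theta\le1/4$, $0<p\le1/2$ and $\varepsilon\ge0$. Assume that $s=\mathfrak s_\theta(\mathcal M,\varepsilon)$ and $h=\mathfrak h(\mathcal M,\varepsilon)$ are finite. In each of the two cases below there is an algorithm, with output in the closure of $\mathcal M$, such that*

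$$
\mathbb P\Big[\|u-\hat u\|\le\frac{2500}{\theta}\big(\operatorname{dist}(u,\mathcal M)+\varepsilon\big)\Big]\ge1-p\qquad\text{for all }u\in L^2 .
$$

1. *Let $\varepsilon>0$ and $J=\log_2(2+\operatorname{diam}(\mathcal M)/\varepsilon)$. The algorithm uses at most $c\min\{\theta^{-2}J,\theta^{-3}s\}$ rounds, and the number of evaluations is at most*
$$
c\,\theta^{-5}\,s\,\min\{s,J\}\,\big(h+\log(J/p)\big).
$$
2. *Let $\varepsilon=0$ and let $\mathcal M$ be polynomially parametrised. The algorithm uses at most $c\,\theta^{-3}s$ rounds, and the number of evaluations is at most*
$$
c\,\theta^{-5}s^2\big(h+q\log(2\Delta)\log(2s)+\log(1/p)\big).
$$

Combined with Theorem 3, this shows that one method competes with all others.

**Corollary 6.** *Let $\varepsilon>0$ and $N=1+n(\mathcal M;C,\varepsilon/4)<\infty$. With probability at least $2/3$, the algorithm of Theorem 5 attains the error $10^4\,C(\operatorname{dist}(u,\mathcal M)+\varepsilon)$. It uses at most $cC^2J$ rounds and*

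$$
cC^5N^2\big(N\log(2CN)+\log J\big)
$$

*evaluations.*

*In particular, let $\mathcal M_d$, $d\in\mathbb N$, be classes of diameter at most one. There is a $C$ for which $n(\mathcal M_d;C,\varepsilon)$ is polynomially bounded in $d$ and $\log(1/\varepsilon)$ if and only if there is a $\theta$ for which $\mathfrak s_\theta(\mathcal M_d,\varepsilon)$ and $\mathfrak h(\mathcal M_d,\varepsilon)$ are bounded in this way.*

The variation function is an envelope for a whole class. The algorithm instead grows an envelope gradually, and only over the candidates that still fit the data. In the absence of sunflowers, a cheap enlargement covers a fixed amount of new mass of every candidate that is not yet covered. After $O(\theta^{-2})$ enlargements the error can be halved. A second sunflower argument shows that most halvings need no new evaluations.

Throughout the proof we use

$$
\delta=\theta/250\le1/1000,\qquad L=\lceil\log_2(6/\delta)\rceil .
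$$

The first lemma is a standard Chernoff bound for adaptively chosen densities.

**Lemma 7.** *Let $\Lambda\ge1$ and $\kappa=\Lambda/\delta^2$. In round $t$, let $0\le\varphi_t\le k'_t$ be integrable functions determined by the earlier rounds, and put $Z_t=\int k'_t$. Draw $N_t=\lceil\kappa Z_t\rceil$ independent points $y^i$ with density $k'_t/Z_t$, and estimate $\int\varphi_t$ by*

$$
\frac{Z_t}{N_t}\sum_i\frac{\varphi_t(y^i)}{k'_t(y^i)},
$$

*or by zero if $Z_t=0$. Let $\Phi_t$ and $\hat\Phi_t$ be the partial sums of the integrals and of the estimates. With probability at least $1-2e^{-\Lambda}$, for all $t$,*

$$
\Phi_t\le\delta^2\ \Longrightarrow\ \hat\Phi_t\le3\delta^2\ \Longrightarrow\ \Phi_t\le8\delta^2 .\tag{4}
$$

*Proof.* A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Each point contributes such a variable to $\kappa\hat\Phi_t$. Hence $e^{\kappa(\hat\Phi_t-2\Phi_t)}$ and $e^{\kappa(\Phi_t/2-\hat\Phi_t)}$ are supermartingales. By the maximal inequality, each exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Otherwise $\Phi_t/2-\delta^2\le\hat\Phi_t\le2\Phi_t+\delta^2$ for all $t$. ∎

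The next lemma is a finite dichotomy in the spirit of Kadec and Pełczyński [KP62].

**Lemma 8.** *Let $(z_v)_{v\in B}$ be a finite family of non-negative functions with $\int z_v\le4$. Let $m\in\mathbb N$ and $\gamma>0$. Then at least one of the following statements holds.*

1. *There is $k\ge0$ with $\int k\le8m$ and $\int\min\{z_v,k\}\ge\gamma$ for all $v\in B$.*
2. *There are $v_1,\dots,v_m\in B$ and disjoint sets $S_i$ with $\int_{Y\setminus S_i}z_{v_i}\le2\gamma$ for all $i$.*

*Proof.* Let $\mathcal K$ be the convex hull of the finitely many functions $\max_{i\le2m}z_{v_i}$ with $v_i\in B$. Every $k\in\mathcal K$ has $\int k\le8m$. For a probability distribution $\pi$ on $B$, put

$$
F(k,\pi)=\sum_v\pi_v\int\min\{z_v,k\}.
$$

This function is continuous, concave in $k$ and linear in $\pi$. If the first statement fails, the minimax theorem gives a $\pi$ with $F(k,\pi)<\gamma$ for all $k\in\mathcal K$.

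Draw $v_1,\dots,v_{2m}$ independently from $\pi$ and put $k_\pi=\mathbb E\max_iz_{v_i}\in\mathcal K$. Let $S_i$ be the set on which $i$ is the first maximising index. By Jensen's inequality, conditionally on $v_i$,

$$
\mathbb E\int_{Y\setminus S_i}z_{v_i}\le\mathbb E\int\min\Big\{z_{v_i},\max_{l\ne i}z_{v_l}\Big\}\le F(k_\pi,\pi)<\gamma .
$$

For some outcome, the $2m$ integrals on the left sum to less than $2m\gamma$. At least $m$ of them are then at most $2\gamma$. ∎

**Lemma 9 (Halving).** *Let $D>0$ with $D\ge10\varepsilon$, let $x\in\mathcal M$ and $\Lambda\ge1$, and let $A\subseteq\mathcal M\cap B(x,2D)$ be finite. There is a procedure with at most $3\delta^{-2}$ rounds and $cs\Lambda\delta^{-4}$ evaluations that returns an element of $A\cup\{x\}$. If $\|u-v^*\|\le\delta D$ for some $v^*\in A$, the returned element lies in $B(u,D/2)$ with probability at least $1-2|A|e^{-\Lambda}$.*

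*Proof.* Translate and rescale so that $x=0$ and $D=1$. For $k\ge0$, let $[v]_k$ be $v$ clipped to the interval $[-\sqrt k,\sqrt k]$. Pointwise comparison gives

$$
(v-[v]_k)^2\le(v^2-k)_+,\qquad\|[v]_k-[v']_k\|\le2\|v-v'\|_k .\tag{5}
$$

Start with $k_0=0$ and $A_0=A$. For $t=0,1,\dots$ proceed as follows.

1. Put $B_t=\{v\in A_t:\|v-[v]_{k_t}\|>1/8\}$. If $B_t$ is empty, return any element of $A_t$, or $x$ if there is none.
2. Choose $k'_t\ge0$ with $\int k'_t\le8(s+1)$ and
$$
\int\min\{(v^2-k_t)_+,k'_t\}\ge2\delta^2\qquad\text{for all }v\in B_t .
$$
If this is impossible, return $x$. Otherwise put $k_{t+1}=k_t+k'_t$.
3. Sample from $k'_t$ as in Lemma 7. For every $v\in A$, use these points with
$$
\varphi_t=\min\{(u-v)^2,k_{t+1}\}-\min\{(u-v)^2,k_t\}.
$$
The partial sum is $\Phi_t=\|u-v\|_{k_{t+1}}^2$. Let $A_{t+1}$ consist of those $v\in A_t$ with $\hat\Phi_t\le3\delta^2$.

The sets $B_t$ decrease. For $v\in B_t$, each earlier round has therefore reduced $\int(v^2-k)_+$ by at least $2\delta^2$, starting from a value of at most $4$. Thus $B_t$ is empty once $t\ge2\delta^{-2}$. Each round uses at most $cs\Lambda\delta^{-2}$ evaluations, which proves the cost bounds.

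Assume now that (4) holds for every $v\in A$. Then $v^*$ is never discarded, and every $v\in A_t$ satisfies $\|u-v\|_{k_t}\le3\delta$. With $g=[v^*]_{k_t}$, inequality (5) gives

$$
\|[v]_{k_t}-g\|\le8\delta\qquad\text{for all }v\in A_t .\tag{6}
$$

Suppose that step 2 is impossible. Apply Lemma 8 with $z_v=(v^2-k_t)_+$, $m=s+1$ and $\gamma=2\delta^2$. By (5) and (6), we obtain $v_1,\dots,v_{s+1}\in B_t$ and disjoint sets $S_i$ with

$$
\|(v_i-g)1_{Y\setminus S_i}\|\le10\delta,\qquad\|(v_i-g)1_{S_i}\|\ge\tfrac18-10\delta\ge\tfrac1{10}.
$$

Since $100\delta\le\theta$ and $D/10\ge\varepsilon$, this contradicts the definition of $s$.

The procedure therefore ends in step 1 with some $v\in A_t$. Both $v$ and $v^*$ are within $1/8$ of their clipped versions. By (6), $\|u-v\|\le\frac14+9\delta\le\frac12$. ∎

Applying Lemma 9 at every scale would cost a factor $J$. To avoid this, we count the scales at which earlier information is insufficient. The idea resembles the eluder dimension of [RV13].

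**Lemma 10.** *Let $z_1,\dots,z_S\in\mathcal M$, and let $r_1,\dots,r_S$ be positive with $r_{i+1}\le r_i/2$ and $r_S\ge10\varepsilon$. Let $w_i$ be the variation function of a finite-dimensional space containing all $z_j-z_l$ with $j,l<i$. Suppose that the functions $a_i=(z_i-u)/r_i$ satisfy*

$$
\tfrac18\le\|a_i\|\le3\qquad\text{and}\qquad\|a_i\|_{w_i}\le3\delta .
$$

*Then $S<2(s+1)L$.*

*Proof.* Suppose otherwise. Let $I=\{1,L+1,2L+1,\dots\}$ have $2(s+1)$ elements, and put $b_i=(z_i-z_{i+L-1})/r_i$ for $i\in I$. Then

$$
\|b_i-a_i\|\le3r_{i+L-1}/r_i\le6\cdot2^{-L}\le\delta .
$$

In particular, $\|b_i\|\le4$ and $\|b_i\|_{w_i}\le4\delta$. If $l<i$ both lie in $I$, then $b_l$ belongs to the space that defines $w_i$, so $b_l^2\le16w_i$.

Let $S_i$ be the set on which $i$ is the first index in $I$ that maximises $b_i^2$. Telescoping the running maximum, with the empty maximum equal to zero, gives

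$$
\sum_{i\in I}\int_{Y\setminus S_i}b_i^2=\int\Big(\sum_{i\in I}b_i^2-\max_{i\in I}b_i^2\Big)=\sum_{i\in I}\int\min\Big\{b_i^2,\max_{l\in I,\,l<i}b_l^2\Big\}\le|I|\,(16\delta)^2 .
$$

Hence $\|b_i1_{Y\setminus S_i}\|\le23\delta$ for at least $s+1$ indices. For these indices,

$$
\|a_i1_{Y\setminus S_i}\|\le24\delta,\qquad\|a_i1_{S_i}\|\ge\tfrac18-24\delta\ge\tfrac1{10}.
$$

Since $240\delta\le\theta$, the corresponding $z_i$ form a $\theta$-sunflower with core $u$ and sizes at least $r_i/10\ge\varepsilon$. This contradicts the definition of $s$. ∎

*Proof of Theorem 5.* We may assume $\operatorname{diam}\mathcal M>0$. Consider first the case $\varepsilon>0$.

Put $D_j=2^{1-j}\operatorname{diam}\mathcal M$. Let $J_0$ be the first $j\ge0$ with $\delta D_j/2<\varepsilon$, so that $J_0\le J$. For $j<J_0$, fix a maximal $\delta D_j/2$-separated set $P_j\subseteq\mathcal M$. By (1), a ball of radius $3D_j$ contains at most $e^{Lh}$ points of $P_j$. Define

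$$
S=\min\{J_0,\,2(s+1)L\},\qquad\Lambda=Lh+\log(4J^2/p).
$$

**The algorithm.** It stores a finite set $W\subseteq\mathcal M$, the variation function $w$ of $\operatorname{span}(W-W)$, and a sample drawn from $w$ as in one round of Lemma 7. Initially $W$ is empty, $w=0$, and $u_0\in\mathcal M$ is arbitrary. For $j=0,\dots,J_0-1$ it performs the following steps.

1. Put $A_j=P_j\cap B(u_j,2D_j)$. Use the stored sample to estimate $\|(u-v)/D_j\|_w^2$ for $v\in A_j$. Let $A'_j$ consist of the elements whose estimate is at most $3\delta^2$.
2. If $A'_j$ is empty, put $u_{j+1}=u_j$. If it is non-empty with diameter at most $D_j/4$, choose $u_{j+1}\in A'_j$.
3. Otherwise the scale is *paid*. If $S$ scales have already been paid, stop and return $u_j$. If not, compute $u_{j+1}$ by Lemma 9 with $(D,x,A)=(D_j,u_j,A_j)$. Add to $W$ two elements of $A'_j$ at distance greater than $D_j/4$. Update $w$ and draw a new stored sample.

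If it has not stopped earlier, it returns $u_{J_0}$.

**Cost.** Only paid scales use evaluations. Each takes at most $4\delta^{-2}$ rounds. Since $\int w\le2S\le8sL$, each uses at most $cs\Lambda\delta^{-4}$ evaluations. Multiplying by $S$ and using $L^2\le c/\theta$ gives the stated bounds.

**Probability.** We require (4) for every stored sample, every $j<J_0$ and every $v\in P_j\cap B(u,3D_j)$. This list of pairs $(j,v)$ is deterministic, so reusing a sample across scales causes no difficulty. We also require that every call of Lemma 9 whose hypothesis holds is successful. By conditioning on the past at each paid scale, the total failure probability is at most

$$
2S(J_0+1)e^{Lh-\Lambda}\le p .
$$

Assume from now on that no failure occurs.

**Error.** Let $j^*$ be the first $j$ with $j=J_0$ or $\operatorname{dist}(u,\mathcal M)\ge\delta D_j/2$. Then

$$
D_{j^*}\le\frac2\delta\max\{\operatorname{dist}(u,\mathcal M),\varepsilon\}.\tag{7}
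$$

If $j^*=0$, every element of $\mathcal M$ satisfies the claimed bound. Otherwise $\|u-u_0\|\le D_0$. We show by induction that the algorithm reaches $j^*$ and that $\|u-u_j\|\le D_j$ for all $j\le j^*$.

Let $j<j^*$. Some $v^*\in P_j$ satisfies $\|u-v^*\|\le\delta D_j$. It belongs to $A_j\subseteq B(u,3D_j)$, and by (4) also to $A'_j$. If step 2 applies, then $\|u-u_{j+1}\|\le(\delta+\frac14)D_j\le D_{j+1}$. If Lemma 9 is called, it gives the same conclusion.

It remains to exclude a stop in step 3. Such a stop requires $S=2(s+1)L$ earlier paid scales. At each of them, say $l$, one of the two added elements $z$ satisfies $D_l/8\le\|z-u\|\le3D_l$. By (4), $\|(z-u)/D_l\|_w\le3\delta$ for the function $w$ stored before the addition. These $S$ elements contradict Lemma 10, which completes the induction.

At all scales, including those beyond $j^*$, we have $\|u_{j+1}-u_j\|\le2D_j$. Thus $\|u-\hat u\|\le5D_{j^*}$, and (7) proves the first case.

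**Tolerance zero.** Take $J_0=\infty$, $S=2(s+1)L$ and $\Lambda=Lh+\log(4S/p)$. If the algorithm does not stop, it returns $\lim_ju_j$. At most $S$ scales use evaluations. The calls of Lemma 9 fail with total probability at most $p/2$. Only the union bound for the stored samples must be replaced.

Put $Z=\int w\in[1,2S]$. On $\{w>0\}$, consider the countable family

$$
f_{j,v}=\min\{(u-v)^2/(D_j^2w),1\},\qquad j\ge0,\ v\in P_j .
$$

For fixed $y$ and $0\le t<1$, the condition $f_{j,v}(y)>t$ is one polynomial inequality of degree at most $2\Delta$ in $(\vartheta,D_j)$. By [GJ95], the pseudo-dimension of the family is therefore at most $d=cq\log(2\Delta)$.

The theorem of [LLS01] states the following for $[0,1]$-valued families of pseudo-dimension at most $d$ and $0<\nu<1/2$. With probability at least $1-p'$, a sample of size $c\nu^{-1}(d\log(1/\nu)+\log(1/p'))$ satisfies

$$
|\hat{\mathbb E}f-\mathbb Ef|\le\tfrac13(\hat{\mathbb E}f+\mathbb Ef+\nu)\qquad\text{for all }f .
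$$

Draw each stored sample with this size, using the density $w/Z$, $\nu=\delta^2/Z$ and $p'=p/(2S)$. Multiplying the inequality by $Z$ gives (4) for all pairs $(j,v)$. The error analysis is unchanged, and $j^*=\infty$ gives $\hat u=u$. Adding the sample sizes proves the second case. ∎

The bounds in Theorems 3 and 5 cannot be brought substantially closer.

**Proposition 11.**

1. *For every $m\ge4$ there are classes $\mathcal M_1$ and $\mathcal M_2$, each contained in a unit ball, such that for all $\theta\le1/20$ and $C\ge1$,*
$$
\begin{aligned}
&\mathfrak s_\theta(\mathcal M_1,\tfrac12)\ge m,&&\mathfrak h(\mathcal M_1,\tfrac12)\ge m\log2,&&n(\mathcal M_1;C,0)\le m,\\
&\mathfrak s_\theta(\mathcal M_2,0)\le cm,&&\mathfrak h(\mathcal M_2,0)\le cm\log m,&&n(\mathcal M_2;C,4^{-m}/3)\ge m^3/3 .
\end{aligned}
$$
2. *Let $\theta\le1/6$, $t,m\in\mathbb N$ and $\varepsilon=\frac12e^{-16\theta^2t}$. There is a class $\mathcal M$ in a unit ball with $\mathfrak s_\theta(\mathcal M,0)\le8t+9$ and $\mathfrak h(\mathcal M,0)\le1+m(t+1)$ that has the following property. Every algorithm with at most $t$ rounds that attains the error $\varepsilon$ with probability at least $2/3$ for all $u\in\mathcal M$ uses at least $\frac23\,2^m-1$ evaluations.*

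The proof is in Appendix B. In the second statement, $t=\theta^{-2}\log(1/(2\varepsilon))/16$. For small $\varepsilon$ this matches the $c\,\theta^{-2}J$ rounds of Theorem 5. We end the section with three classes for which the sunflower number is easy to estimate.

**Example 12 (Positive reach).** Let $\mathcal M$ be a subset of diameter at most $R/5$ of an $m$-dimensional manifold with reach $R$ in a finite-dimensional subspace of $L^2$. Federer's inequality [Fed59, Theorem 4.18] gives

$$
\operatorname{dist}(v'-v,T_v)\le\|v'-v\|^2/(2R)
$$

for the tangent spaces $T_v$. By Proposition 4, both $\mathfrak s_\theta$ and $\mathfrak h$ are $O(m)$ for $\theta\le1/4$. The variation function of the normal space, which enters the bound of [Tru22], plays no role. The resulting cubic dependence on $m$ is not claimed to be optimal for this class.

**Example 13 (Tensor networks).** Let $Y=\{1,\dots,d\}^M$ carry the uniform measure. Let $g$ be a tensor train whose ranks are all strictly below the prescribed bounds, and let $\mathcal M$ be the intersection of the model class with $B(g,r)$. Adding a one-entry tensor of norm $r$ to $g$ gives an element of $\mathcal M$. These $d^M$ elements form a sunflower. Hence $n(\mathcal M;C,r/4)\ge\frac23d^M-1$ for every $C$. The cost of overestimating the rank, observed in [Tru22] through the variation function, thus applies to all adaptive algorithms.

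**Example 14 (A moving jump).** Let $\mathcal M=\{1_{[0,t]}:0\le t\le1\}$ with the Lebesgue measure, and let $\theta\le1/4$. The variation function centred at $1_{[0,t]}$ is $1/|y-t|$, which is not integrable. However, $\mathfrak h\le1+\log17$. Applying (3) to differences of norm at least $3\varepsilon/4$ gives $\mathfrak s_\theta(\mathcal M,\varepsilon)\le c\log(1/\varepsilon)$ for $\varepsilon\le1/2$. For fixed $\theta$, this order is attained by $t_i=(\theta^2/2)^i$ with core $0$ and $S_i=(t_{i+1},t_i]$. Sunflowers with very different sizes therefore account for the logarithmic cost of locating a jump.

## 4 Discussion

The variation function asks for one density that dominates every normalised difference in a class. Adaptive sampling needs less. In each round it suffices to cover a small part of the remaining mass of the surviving candidates. If this cannot be done cheaply, the class contains a large sunflower and every algorithm is expensive. This determines, up to the factors in Corollary 6, when the kind of algorithm requested in [Tru22] exists.

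The method is not computationally efficient in general, since it works with nets whose size is exponential in the entropy. It also loses a large absolute factor in the quasi-optimality constant, so it does not address constants close to one. We do not know whether the term $\log J$ in Theorem 5, or the logarithm in Theorem 3, is necessary. A natural next question is for which structured classes the envelopes of Lemma 8 can be computed without enumerating a net.

## A Appendix: Proof of the entropy bound in Theorem 3

Bounding the information in a measurement by adding Gaussian noise is a familiar device in sparse recovery [PW11]. Here the noise must be placed where the algorithm looks, which in turn depends on the noise. We resolve this with a fixed point.

Let $P\subseteq\mathcal M$ be as in Definition 2 and put $H=\log|P|$. After a translation, $0\in P$. Let $\eta=r/(10C)$. If $\|u-v\|\le\eta$ for some $v\in P$, then with probability at least $2/3$,

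$$
\|\hat u-v\|\le(C+1)\eta+r/4<r/2 ,
$$

so the output identifies $v$. If $n=0$, this forces $|P|=1$. Assume therefore that $n\ge1$.

**Discretisation.** Choose a partition of $Y$ into $N$ sets of positive measure such that each $v\in P$ is within $\eta/2$ of its projection $x_v$ onto the piecewise constant functions. Identify these functions isometrically with $\mathbb R^N$. An evaluation then reads one coordinate, and $\|x_v\|\le4r$. We may assume that exactly $n$ distinct coordinates are read, by skipping repetitions, adding unused readings and lowering $n$ to $N$ if necessary.

**Choice of the noise.** Put $\tau=\eta/8$. For a probability vector $\pi$ with all $\pi_i\ge1/(2N)$, consider the input with independent coordinates $\mathcal N(x_{v,i},\tau^2\pi_i)$. Let $n\,\beta_i(\pi)$ be the probability that coordinate $i$ is read. Then $\beta(\pi)$ is a probability vector. It is continuous in $\pi$, because the law of the input is continuous in total variation.

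By Brouwer's theorem, the map $\pi\mapsto\frac12(\beta_i(\pi)+1/N)_i$ has a fixed point $\pi_v$. For this choice, coordinate $i$ is read with probability at most $2n\pi_{v,i}$.

The noise has expected squared norm $\tau^2$, so its norm is at most $\eta/2$ with probability at least $15/16$. Let $V$ be uniform on $P$, and let $T$ consist of the seed and the transcript on the input associated with $V$. Then $T$ identifies $V$ with probability at least $5/8$. Fano's inequality gives

$$
I(V;T)\ge\tfrac58H-\log2 .\tag{8}
$$

**Information per evaluation.** Let $\bar\pi$ be the average of the vectors $\pi_v$. Define

$$
Q_i=\sum_{j\in\mathbb Z}\omega_j\,\mathcal N(0,\tau^2e^j\bar\pi_i),
$$

where the probability weights $\omega_j$ are proportional to $(1+|j|)^{-2}$. They satisfy $\omega_j\ge\frac13(1+|j|)^{-2}$. Compare $T$ with a run in which coordinate $i$ is answered independently according to $Q_i$. The chain rule for relative entropy yields

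$$
I(V;T)\le2n\max_{v\in P}\sum_i\pi_{v,i}\operatorname{KL}\big(\mathcal N(x_{v,i},\tau^2\pi_{v,i})\,\big\|\,Q_i\big).\tag{9}
$$

Fix $v$ and put

$$
\lambda_i=\log\Big(1+\frac{x_{v,i}^2}{\tau^2\pi_{v,i}}\Big),\qquad\mu_i=\log\frac{\pi_{v,i}}{\bar\pi_i}.
$$

The component of $Q_i$ with $j=\lceil\lambda_i+\mu_i\rceil$ has a variance between $x_{v,i}^2+\tau^2\pi_{v,i}$ and $e$ times this number. Retaining only this component bounds the relative entropy in (9) by

$$
\tfrac12(1+\lambda_i)+\log3+2\log(2+\lambda_i+|\mu_i|).
$$

By Jensen's inequality, $\sum_i\pi_{v,i}\lambda_i\le\log(1+(320C)^2)$. Moreover, $\mu_i\le H$ and $-\pi_{v,i}\mu_i\le\bar\pi_i$, so $\sum_i\pi_{v,i}|\mu_i|\le H+1$. A further application of Jensen's inequality, together with (8) and (9), gives

$$
H\le cn\log\big(2C(H+2)\big).
$$

Consequently $H\le cn\log(2Cn)$, after enlarging $c$. ∎

## B Appendix: Proof of Proposition 11

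**Proof of 1.** Let $\mathcal M_1$ be the unit ball on a space of $m$ points. The normalised point indicators form a sunflower with core $0$. A maximal $1/2$-separated subset has at least $2^m$ elements. Reading all $m$ values recovers any input.

For $\mathcal M_2$, choose a prime $q\in[2m,4m]$. Let $Y=\{1,\dots,m\}\times\{1,\dots,2m\}\times\mathbb F_q$ carry the uniform measure, and let $e_y$ be the normalised point indicators. The class consists of the functions

$$
v=\sum_{j=1}^m\frac{4^{-j}}{\sqrt{2m}}\sum_{i=1}^{2m}e_{(j,i,f_j(i))},
$$

where $f_1,\dots,f_m$ are polynomials over $\mathbb F_q$ of degree less than $m$. We call $j$ the level. Two distinct polynomials differ at more than $m$ of the $2m$ arguments. If $v$ and $v'$ first differ on level $j$, then

$$
4^{-j}\le\|v-v'\|\le\tfrac32\,4^{-j}.\tag{10}
$$

*Entropy.* By (10), the elements of a set as in Definition 2 are distinguished by two consecutive levels. Hence $\mathfrak h\le1+2m\log q$.

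*Sunflowers.* Take a sunflower with $\theta\le1/20$ in which $R_1$ is smallest. Suppose first that $R_i\ge40R_1$, and let $j$ be the first level on which $v_i$ differs from $v_1$. Since $\|v_1-g\|\le R_i/20$, we have $R_i\le2\cdot4^{-j}$ and

$$
\|(v_i-v_1)1_{Y\setminus S_i}\|\le R_i/10\le4^{-j}/5 .
$$

The function $v_i$ vanishes at more than $m$ of the $2m$ support points of $v_1$ on level $j$. Each such point contributes $16^{-j}/(2m)$ to the squared distance. Thus $S_i$ contains more than $m/2$ of them, and there are at most four such indices $i$ per level.

If $i\ge2$ and $R_i<40R_1$, then (2) gives $\frac34R_1\le\|v_i-v_1\|\le80R_1$. By (10), this leaves at most four possibilities for the first differing level. For each of them, the variation function of the corresponding differences has integral at most $q\sum_{l\ge0}16^{-l}\le2q$. Inequality (3) now gives $\mathfrak s_\theta\le1+4m+64q$.

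*Evaluations.* On inputs from $\mathcal M_2$, an error of at most $4^{-m}/3$ identifies the input. Some seed therefore identifies at least $\frac23q^{m^2}$ inputs. Fix this seed. Mark an evaluation if it finds a new non-zero point on a level where fewer than $m$ such points are known.

There are at most $m^2$ marks. Their times determine the whole transcript, because $m$ non-zero points determine a level. With $n'=\max\{n,m^2\}$ we obtain

$$
\tfrac23q^{m^2}\le\sum_{l\le m^2}\binom{n'}{l}\le(en'/m^2)^{m^2}.
$$

Hence $n'\ge m^3/3>m^2$, and so $n\ge m^3/3$.

**Proof of 2.** Put $\gamma=16\theta^2\le1/2$ and $\tau_j=(1-\gamma)^{j/2}$. Define $\alpha_j=\sqrt\gamma\,\tau_j$ for $j<t$ and $\alpha_t=\tau_t$, so that $\sum_{l\ge j}\alpha_l^2=\tau_j^2$.

Take a rooted tree of depth $t+1$ in which every inner node has $2^m$ children. Let $Y$ be the disjoint union of copies $Y_x$ of $\{\pm1\}^m$, one for each inner node $x$, with the uniform measure. Label the children $x'$ of $x$ by the Walsh functions $\chi_{x'}$ on $Y_x$, extended by zero and normalised in $L^2$. The class consists of the functions

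$$
v=\sum_{j=0}^t\alpha_j\chi_{x_{j+1}},
$$

where $x_0,\dots,x_{t+1}$ is a path from the root to a leaf. It has $2^{m(t+1)}$ elements, which gives the entropy bound. Two elements whose paths separate after $x_j$ have distance $\sqrt2\,\tau_j$.

*Sunflowers.* Suppose that two members $v_a,v_b$ of a sunflower separate after $x=x_j$, and put $R=\max\{R_a,R_b\}$. As in (2), $\frac34R\le\sqrt2\,\tau_j$. Outside $S_a\cup S_b$, their squared distance is at most $4\theta^2R^2\le15\theta^2\tau_j^2$. Let $\mu_x$ be the uniform probability measure on $Y_x$. Distinct Walsh functions disagree on half of $Y_x$, so

$$
4\alpha_j^2\big(\tfrac12-\mu_x(S_a\cup S_b)\big)\le15\theta^2\tau_j^2 .
$$

Since $\alpha_j^2\ge16\theta^2\tau_j^2$, this gives $\mu_x(S_a\cup S_b)>1/4$. Among the members passing through $x$, those with $\mu_x(S_a)<1/8$ therefore pass through the same child. There are at most eight others. Following the tree downwards gives $\mathfrak s_\theta\le8(t+1)+1$.

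*Rounds.* Choose the path uniformly and fix the seed. Consider a modified run in which round $i$ is answered by $\sum_{j<i}\alpha_j\chi_{x_{j+1}}$. In this run, the points of round $i$ depend only on $x_{i-1}$, and the output depends only on $x_t$.

An answer in round $i$ can differ from the true value only at a point belonging to the subtree rooted at $x_i$. Given $x_{i-1}$, each point has this property with probability at most $2^{-m}$. The modified and true runs therefore differ with probability at most $n2^{-m}$.

Finally, $\tau_t\ge e^{-\gamma t}=2\varepsilon$, so an error of at most $\varepsilon$ identifies the leaf. The modified run achieves this with probability at most $2^{-m}$. Averaging over the seed gives $\frac23\le(n+1)2^{-m}$. ∎
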